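# On the Number of SNR Values at Which $L_p$ Optimal Estimation Can Be Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** At how many signal to noise ratios (SNRs) can a non-Gaussian source-noise pair have a linear optimal estimator? For the mean square error the answer is one, by a theorem of Akyol, Viswanatha and Rose. They stated the same answer for the $L_p$ norm with even $p$ and analytic characteristic functions. We show that this two-SNR characterization of the Gaussian pair fails for every real $p>2$: there is a non-Gaussian pair, with smooth densities and entire characteristic functions, for which the Wiener estimator is $L_p$ optimal at three SNR values. We then prove a replacement for even $p\ge4$. If source and noise are independent, with zero means and finite $p$th moments, linearity at $p$ SNR values forces both to be Gaussian. No analyticity is assumed, and the number $p$ cannot be replaced by any number below $p/2$. For $p=4$ and $p=6$, exactly four values are needed.

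## I. Introduction

Suppose a source $X$ is observed as $Y=X+tZ$, where the noise $Z$ is independent of $X$ and the factor $t>0$ sets the SNR. When both variables are Gaussian, the estimator minimizing $\mathbb E|X-h(Y)|^p$ is linear at every SNR. Many other pairs have this property at a single SNR, for instance any identically distributed pair at $t=1$. This paper asks how often the property can recur before the pair must be Gaussian.

The question arises whenever the noise level is unknown at design time. Its answer bounds the number of operating points at which a linear receiver loses nothing on a non-Gaussian model.

Characterizations of the Gaussian law by regression or conditional symmetry of linear forms are classical [2], [3]. The dependence on SNR was raised by Akyol, Viswanatha and Rose [1]. Their Theorem 4 says that linearity at two SNR values characterizes the Gaussian pair under mean square error (MSE). It makes the same assertion for even $p$ when the characteristic functions are analytic. Later, Barnes, Dytso, Liu and Poor [4], [5] studied Gaussian noise at one fixed level. They proved that only Gaussian sources give linearity for $1\le p\le2$, while cosine-modulated Gaussian sources also do so for $p>2$. Stability for $p=1,2$ is treated in [6]. Apart from the assertion in [1], we know of no earlier bound on the number of SNR values when $p>2$.

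We prove three theorems. First, for every real $p>2$, we construct an identically distributed non-Gaussian pair with a linear optimal estimator at SNRs $1/4$, $1$ and $4$. This refutes the $L_p$ part of [1, Theorem 4] for every even $p\ge4$; the MSE part is unaffected. Second, for even $p\ge4$, we observe that one source of the type found in [4] can serve $p/2-1$ SNR values, so no number independent of $p$ repairs the statement. Third, for even $p\ge4$ and zero mean variables with finite $p$th moments, we show that $p$ values always suffice, and that four suffice when $p=6$.

The required number is thus determined exactly for $p=4$ and $p=6$. For even $p\ge8$ our bounds differ by a factor of two. We close this gap when the noise is Gaussian.

Section II reviews the optimality conditions. Section III gives the constructions, Section IV the upper bound, and Section V its implications. Section VI concludes.

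## II. Review of $L_p$ Estimation

### A. Preliminaries and Notation

Throughout, $X$ and $Z$ are independent and nondegenerate, with zero means and finite $p$th absolute moments. Densities are not assumed. We write
$$n=p-1,\qquad \mu_j=\mathbb EX^j,\qquad \nu_j=\mathbb EZ^j .$$
For $Y=X+tZ$ with $t>0$, the SNR is $\gamma=\mu_2/(t^2\nu_2)$, and the Wiener estimator is $\frac{\gamma}{\gamma+1}Y$. The letter $W$ denotes standard Gaussian variables independent of everything else.

Let $T$ be the set of $t>0$ for which some $h(Y)=kY$ minimizes $\mathbb E|X-h(Y)|^p$ over all measurable $h$. Define
$$K(p)=\sup\{|T| : X,Z\text{ not both Gaussian}\}.$$
The MSE result of [1] reads $K(2)=1$.

We use two classical facts repeatedly.

- *Descartes' rule* [7, Part V]: a nonzero real linear combination of $m$ powers of $x$, with real exponents, has at most $m-1$ positive zeros.
- *Landau's theorem* [8, Ch. II]: let $\pi$ be a finite positive measure and $0<s_0<\infty$. If $\int e^{sx}d\pi(x)$ is finite for $0\le s<s_0$ and infinite for $s>s_0$, then it has no analytic continuation to a neighborhood of $s_0$.

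### B. Optimality Condition

Let $\varphi(v)=|v|^n\operatorname{sgn}v$. The estimator $kY$ is optimal if and only if
$$\mathbb E\{\varphi(X-kY)\mid Y\}=0. \tag{1}$$
Necessity follows by differentiating the risk along bounded variations, and sufficiency follows from convexity; see [1], [5].

### C. Moment Equations for Even $p$

Let $p$ be even and $t\in T$. The convex function $k\mapsto\mathbb E(X-kY)^p$ has derivative $-p\mu_p<0$ at $0$ and $pt^p\nu_p>0$ at $1$. Hence $0<k<1$. With $u=kt/(1-k)>0$, condition (1) becomes
$$\mathbb E\{(X-uZ)^n\mid X+tZ\}=0. \tag{2}$$
As in [1], whenever the moments of order $\ell\ge n$ exist, this gives
$$\mathbb E\{(X-uZ)^n(X+tZ)^{\ell-n}\}=0. \tag{3}$$
The case $\ell=p$ implies
$$0<\mathbb E(X-uZ)^p=-(t+u)\,\mathbb E\{(X-uZ)^nZ\}.$$
Thus $u$ determines $t$, so *distinct elements of $T$ have distinct values of $u$.*

## III. Non-Gaussian Pairs with Linearity at Several SNR Values

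### A. Three SNR Values for Every $p>2$

We start from a discrete Gaussian whose odd and even points receive different weights. At $t=2$, condition (1) will reduce to two equations in its two parameters. They involve the sums
$$a(x,\tau)=\sum_{l\in\mathbb Z}\varphi(x+10l)\,e^{-\tau(x+10l)^2},\qquad a_j=a(j,\tau). \tag{4}$$
For $j=1,2,3,4$ we have $a_j\sim j^ne^{-\tau j^2}$ as $\tau\to\infty$.

**Lemma 1.** *For every real $p>2$, the function $\tau\mapsto a_1$ has a largest positive zero $\tau_0$, and $a_3,a_4>0$ for all $\tau\ge\tau_0$.*

*Proof:* See Appendix A. ∎

**Theorem 1.** *For every real $p>2$ there is a non-Gaussian density, symmetric, smooth and positive, with an entire characteristic function, that has the following property. If $X$ and $Z$ both have this density, the Wiener estimator is $L_p$ optimal at $\gamma=1/4$, $1$ and $4$.*

*Proof:* We first choose the parameters. Let $D=a_1a_2-a_3a_4$. By Lemma 1, $D<0$ at $\tau_0$, while $D>0$ for large $\tau$. Hence there is a compact interval $I\subset(\tau_0,\infty)$ on which $a_1,a_3,a_4>0$ and at whose endpoints $D$ has opposite signs.

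Now replace $\varphi$ in (4) by the odd function
$$\varphi_\epsilon(v)=\mathbb E\,\varphi(v+\sqrt5\,\epsilon W).$$
For $\epsilon\le1$ we have $|\varphi_\epsilon(v)-\varphi(v)|\le C\epsilon(1+|v|)^{n-1}$. The new sums therefore converge to the old ones uniformly on $I$ as $\epsilon\to0$. Fix a small $\epsilon>0$, and let $a_j$ denote the new sums. By the intermediate value theorem there is $\tau\in I$ with $a_1a_2=a_3a_4$ and $a_1,a_3,a_4>0$. Setting $\rho=a_4/a_1>0$, we obtain
$$\rho a_1-a_4=0,\qquad a_2-\rho a_3=0. \tag{5}$$

Let $\chi(x)=1$ for even $x$ and $\chi(x)=\rho$ for odd $x$. Let $X_0,Z_0$ be independent integer variables with probabilities proportional to $\chi(x)e^{-5\tau x^2}$. Define
$$X=X_0+\epsilon W_1,\qquad Z=Z_0+\epsilon W_2 .$$
Their common density is symmetric, smooth and positive, and its characteristic function is entire. That function equals $e^{-\epsilon^2\omega^2/2}$ at $\omega=2\pi$, although the variance exceeds $\epsilon^2$. So the law is not Gaussian.

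Consider $t=2$, that is, $\gamma=1/4$. The error of the Wiener estimator is $X-Y/5=\frac25(2X-Z)$. The map
$$(x,z)\mapsto(y,v)=(x+2z,\;2x-z)$$
is a bijection of $\mathbb Z^2$ onto $\{(y,v)\in\mathbb Z^2:v\equiv2y \pmod 5\}$. It satisfies
$$5(x^2+z^2)=y^2+v^2,\qquad x\equiv y,\quad z\equiv v\pmod 2 .$$
Put $Y_0=X_0+2Z_0$ and $V_0=2X_0-Z_0$. Given $Y_0=y$, the variable $V_0$ therefore has probabilities proportional to $\chi(v)e^{-\tau v^2}$ on one residue class modulo $5$.

Sum $\chi(v)\varphi_\epsilon(v)e^{-\tau v^2}$ over such a class. The result is $0$ for the class $0$, by oddness. It is $\pm(\rho a_1-a_4)$ for the classes $\pm1$, and $\pm(a_2-\rho a_3)$ for the classes $\pm2$. By (5),
$$\mathbb E\{\varphi_\epsilon(V_0)\mid Y_0\}=0.$$
The variable $2W_1-W_2$ has variance $5$ and is independent of $W_1+2W_2$. Consequently
$$\mathbb E\{\varphi(2X-Z)\mid Y_0,\;W_1+2W_2\}=\mathbb E\{\varphi_\epsilon(V_0)\mid Y_0\}=0,$$
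which implies (1).

At $t=1/2$ the observation is $(2X+Z)/2$ and the Wiener error is $(X-2Z)/5$. This case follows by exchanging $X$ and $Z$. At $t=1$ the error $(X-Z)/2$ is conditionally symmetric given $X+Z$, so (1) holds again. ∎

**Example 1.** For $p=4$ and $\epsilon=0$, equations (5) have the numerical solution $5\tau\approx1.340$, $\rho\approx1.132$. The points $0$, $\pm1$ and $\pm2$ then have probabilities about $0.624$, $0.185$ and $0.003$ each. One finds $\mu_4\approx0.4646\approx3\mu_2^2$, whereas $\mu_6\approx0.752$ and $15\mu_2^3\approx0.914$. The departure from Gaussian moments appears at order $2p-2=6$. The proof of Theorem 3 shows why this order is special.

### B. A Number of SNR Values That Grows with $p$

The next source, and the computation with Hermite polynomials, come from [4, Theorem 12]. There the noise level is fixed and the frequency is chosen. Here we fix the frequency and vary the noise level.

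**Theorem 2.** *For even $p\ge4$ and Gaussian $Z$, there is a symmetric non-Gaussian source, with a smooth density and an entire characteristic function, for which $|T|\ge p/2-1$.*

*Proof:* Let $Z$ be standard Gaussian and let $f_X(x)\propto e^{-x^2/2}(2+\cos\lambda x)$, where $\lambda$ exceeds every zero of the Hermite polynomial $He_n$. Put $k=1/(1+t^2)$ and $\sigma=t/\sqrt{1+t^2}$. Given $Y=y$, the density of $X$ is proportional to $2+\cos\lambda x$ times the $\mathcal N(ky,\sigma^2)$ density. The left side of (1) is therefore proportional to
$$\mathbb E\{W^n\cos(\lambda ky+\lambda\sigma W)\}=\operatorname{Re}\big(i^ne^{i\lambda ky}\big)\,He_n(\lambda\sigma)\,e^{-\lambda^2\sigma^2/2}.$$
As $t$ ranges over $(0,\infty)$, the number $\lambda\sigma$ passes through all $p/2-1$ positive zeros of $He_n$. ∎

## IV. Conditions That Force Gaussianity

**Theorem 3.** *Let $p\ge4$ be even. Let $X$ and $Z$ be independent and nondegenerate, with zero means and finite $p$th moments. If the $L_p$ optimal estimator is linear at $p$ distinct SNR values, then $X$ and $Z$ are Gaussian. For $p=6$, four values suffice.*

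Unlike in the MSE case, the gain $k$ is not determined by the SNR. The main step is to show that the gains nevertheless follow a power law: there are $C,\theta>0$ such that
$$u=Ct^{-\theta}\qquad\text{for all }t\in T. \tag{6}$$
We derive (6) from the tails of the distributions, treating light and heavy tails separately. Deducing analyticity from a differential equation, and studying the poles of an integral transform, are techniques that go back to Linnik and Zinger; see [2].

**Lemma 2.** *Let $p\ge4$ be even and $|T|\ge2$. If all moments of $X$ and $Z$ are finite, then both characteristic functions are entire and (6) holds. If moreover $Z$ is Gaussian, then $\theta=1$.*

*Proof:* See Appendix B. ∎

**Lemma 3.** *Let $p\ge4$ be even and $|T|\ge2$. If one of $X,Z$ has an infinite absolute moment, then so does the other, and (6) holds. In this case $|T|\le5$, and $|T|\le3$ if $\theta=1$.*

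*Proof:* See Appendix C. ∎

*Proof of Theorem 3:* Under either hypothesis, $|T|\ge\max\{4,p-2\}$.

*Step 1: low odd moments vanish.* For $\ell=n$, equation (3) reads
$$\sum_{i=0}^n\binom ni\mu_{n-i}\nu_i(-u)^i=0.$$
The terms $i=1$ and $i=n-1$ are zero, so at most $p-2$ terms remain. There are at least $p-2$ positive roots. By Descartes' rule every coefficient vanishes. Since even moments are positive, all odd moments of $X$ and $Z$ up to order $n$ are zero.

*Step 2: the exponent is $\theta=1$.* Put $w=u^2$. By Step 1, equation (3) with $\ell=p$ becomes
$$B(w)=tu\,A(w), \tag{7}$$
where
$$A(w)=\sum_{j=0}^{p/2-1}\binom n{2j+1}\mu_{p-2j-2}\,\nu_{2j+2}\,w^j,\qquad
B(w)=\sum_{j=0}^{p/2-1}\binom n{2j}\mu_{p-2j}\,\nu_{2j}\,w^j .$$
By (6), $tu=C'w^{-b}$ with $C'>0$ and $b=(1/\theta-1)/2$.

Suppose $b\ne0$. Then $B(w)-C'w^{-b}A(w)$ is not identically zero, because its two parts have different lowest exponents. It has at most $p$ terms, so $|T|\le p-1$. For $p=6$, Appendix D improves this to $|T|\le3$. These bounds contradict the respective hypotheses. Hence $\theta=1$.

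By Lemma 3, all moments are now finite. After rescaling $Z$ we may assume $tu=1$ on $T$. For every $\ell\ge n$, the polynomial
$$P_\ell(t)=\mathbb E\{(tX-Z)^n(X+tZ)^{\ell-n}\}=t^n\mu_\ell-t^{\ell-n}\nu_\ell+\cdots \tag{8}$$
then vanishes on $T$. The omitted terms contain the products $\mu_{\ell-i}\nu_i$ with $0<i<\ell$. For a Gaussian pair with equal variances, every $P_\ell$ is identically zero.

*Step 3: moments up to order $n$ are Gaussian.* Let $\ell>n$ be odd, and suppose all lower odd moments vanish. Then $t^n\mu_\ell=t^{\ell-n}\nu_\ell$ on $T$. Since $\ell\neq2n$, both moments are zero. By induction, all odd moments vanish.

For even $\ell$, it follows that $P_\ell$ is an odd polynomial of degree at most $\ell-1$. Unless it is zero, it has at most $\ell/2-1$ positive roots. Thus $P_\ell\equiv0$ whenever $p\le\ell\le2|T|$.

This covers $\ell=n+m$ for all odd $m\le\max\{3,p-3\}$. The coefficient of $t$ gives
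$$n\nu_{n-1}\mu_{m+1}=m\nu_{n+1}\mu_{m-1}.$$
The coefficient of $t^{\ell-1}$ gives the same relation with $\mu$ and $\nu$ exchanged. Comparing with the case $m=1$, we obtain
$$\mu_{m+1}=m\mu_2\mu_{m-1},\qquad\nu_{m+1}=m\nu_2\nu_{m-1}. \tag{9}$$
So each variable has Gaussian moments up to order $\max\{4,p-2\}$.

The coefficient of $t^3$ in $P_p$ gives $\binom n3\mu_4\nu_{n-3}=\binom n2\mu_2\nu_{n-1}$. By (9), this reduces to $\mu_2=\nu_2$. Hence $X$ and $Z$ share the moments $g_\ell$ of one Gaussian law for all $\ell\le n$.

*Step 4: higher moments are Gaussian.* Suppose not, and let $\ell>n$ be the first order at which $(\mu_\ell,\nu_\ell)\ne(g_\ell,g_\ell)$. Subtracting the Gaussian version of (8) gives
$$t^n(\mu_\ell-g_\ell)=t^{\ell-n}(\nu_\ell-g_\ell),\qquad t\in T.$$
This forces $\ell=2n$ and $\mu_{2n}-g_{2n}=\nu_{2n}-g_{2n}=\Delta\ne0$.

In $P_{2n+2}$, only $\mu_{2n+2}$, $\mu_{2n}\nu_2$, $\mu_2\nu_{2n}$ and $\nu_{2n+2}$ can differ from their Gaussian values. With $m=n+2$, their respective coefficients are
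$$t^n,\qquad \tbinom n2t^{n-2}-nm\,t^n+\tbinom m2t^{n+2},\qquad-\tbinom n2t^{n+4}+nm\,t^{n+2}-\tbinom m2t^n,\qquad-t^{n+2}.$$
Therefore, for some constants $c_1,c_2$,
$$P_{2n+2}(t)=t^{n-2}\Big[\tbinom n2g_2\Delta\,(1-t^6)+c_1t^2+c_2t^4\Big]. \tag{10}$$
The bracket is a nonzero cubic in $t^2$, which contradicts $|T|\ge4$. All moments are therefore Gaussian, and Gaussian laws are determined by their moments. ∎

**Remark.** The argument for the $L_p$ norm in [1] solves the moment equations at two SNR values recursively. For $p\ge4$ this meets two obstacles. The equations begin only at order $p-1$, so the recursion fixes neither the lower moments nor the gains. Also, even with Gaussian lower moments and Wiener gains, the two equations are linearly dependent at order $2p-2$. Equation (10) shows that this degeneracy allows at most three SNR values.

## V. Implications of the Bounds

In this section $p\ge4$ is even. Theorems 1–3 give the following at once.

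**Corollary 1.** *We have $K(4)=K(6)=3$, and in general*
$$\max\{3,\;p/2-1\}\le K(p)\le p-1 .$$

For a Gaussian channel, Theorem 2 is exactly optimal.

**Corollary 2.** *If $Z$ is Gaussian, the maximum of $|T|$ over non-Gaussian sources is $p/2-1$.*

*Proof:* Let $Z$ be standard Gaussian and $|T|\ge p/2$. By Lemmas 2 and 3, all exponential moments are finite and $tu=c$ on $T$ for a constant $c$. Multiply (2) by $e^{s(X+tZ)}$ and take expectations. The factor $e^{stZ}$ shifts the mean of $Z$ by $st$, so
$$\mathbb E\{(X-cs-uW)^ne^{sX}\}=0 .$$
For fixed $s$, this is a polynomial in $u^2$ of degree at most $p/2-1$ with at least $p/2$ roots. Its coefficient of $u^{n-1}$ must vanish. Thus $\mathbb E\{Xe^{sX}\}=cs\,\mathbb Ee^{sX}$ for all $s$, and $X$ is Gaussian. Theorem 2 attains the bound. ∎

Both constructions of Section III use symmetric laws and gains of the form $\gamma/(\gamma+c)$ with $c$ fixed. Within this class, Theorem 2 can be improved by at most two SNR values, whatever the noise.

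**Corollary 3.** *Let $X$ and $Z$ be symmetric, and fix $c>0$. If $\frac{\gamma}{\gamma+c}Y$ is $L_p$ optimal at $p/2+2$ SNR values, then $X$ and $Z$ are Gaussian.*

*Proof:* These gains make $tu$ constant, so $\theta=1$, and all moments are finite by Lemma 3. Rescale so that $tu=1$. As in Step 3, the polynomials $P_p$, $P_{p+2}$ and $P_{p+4}$ vanish identically, and (9) holds for $m=1,3,5$.

Write $M=p/2$, $\mu_{2j}=(2j-1)!!\,x_j$ and $\nu_{2j}=(2j-1)!!\,z_j$. Each coefficient of $P_\ell$ is a linear form in the products $x_jz_{\ell/2-j}$. Its weights sum to zero, because the standard Gaussian pair annihilates it.

The coefficients of $P_p$ link consecutive products, so $x_jz_{M-j}=x_M$ for $0\le j\le M$. The products in $P_{p+2}$ with $1\le j\le M+1$ are then $x_M\,x_j/x_{j-1}$. For $4\le j\le M+1$, the coefficient of $t^{2j-3}$ in $P_{p+2}$ involves only the indices $j-3,\dots,j$, and its weight at $j$ is nonzero.

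By (9), the first three ratios $x_j/x_{j-1}$ equal $\mu_2$. By induction, so do the remaining ones. Thus $x_j=z_j=\mu_2^j$ for $j\le M$, and Step 4 finishes the proof. ∎

Finally, Lemmas 2 and 3 show that the analyticity assumed in [1] follows from a number of SNR values that does not depend on $p$.

**Corollary 4.** *If the $L_p$ optimal estimator is linear at six SNR values, then source and noise have entire characteristic functions.*

## VI. Conclusion

The two-SNR characterization of the Gaussian pair does not extend from MSE to any $L_p$ norm with $p>2$. For even $p\ge4$, and zero mean variables with finite $p$th moments, the least number of SNR values that forces Gaussianity lies between $\max\{4,p/2\}$ and $p$. It equals four for $p=4$ and $p=6$. If the noise is known to be Gaussian, it equals $p/2$. We have not determined $K(p)$ exactly for even $p\ge8$, and we prove no upper bound when $p$ is not an even integer.

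## Appendix A: Proof of Lemma 1

Since $a_1>0$ for large $\tau$, a largest zero exists once $a_1$ is negative somewhere.

*Case $p\ge3$.* With $\psi(v)=v^ne^{-\tau v^2}$, we have
$$a_j=\psi(j)-\psi(10-j)+\psi(10+j)-\psi(20-j)+\cdots .$$
For $\tau\ge n/45$, the function $\psi$ decreases on $[5,\infty)$. Hence
$$\psi(j)-\psi(10-j)<a_j<\psi(j)-\psi(10-j)+\psi(10+j).$$
In this range,
$$\frac{\psi(3)}{\psi(7)}\ge\Big(\tfrac37e^{8/9}\Big)^n>1,\qquad\frac{\psi(4)}{\psi(6)}\ge\Big(\tfrac23e^{4/9}\Big)^n>1,$$
so $a_3,a_4>0$. At $\tau=n/45$ we have $\psi(1)<1$ and $\psi(11)=(11e^{-121/45})^n<1$. Also $\psi(9)=(9e^{-9/5})^n>1.48^2>2$. Thus $a_1<0$ there, and $\tau_0>n/45$.

*Case $2<p<3$.* Let
$$S_\tau(x)=\sum_{l\in\mathbb Z}(x+10l)e^{-\tau(x+10l)^2}.$$
For some $c>0$ we have $|v|^{p-2}=c\int_0^\infty(1-e^{-sv^2})s^{-p/2}ds$. Therefore
$$a(x,\tau)=c\int_0^\infty\big[S_\tau(x)-S_{\tau+s}(x)\big]s^{-p/2}\,ds. \tag{11}$$

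We claim that, on $0<x<5$, $S_\tau$ is positive and $S_{\tau+s}/S_\tau$ is strictly decreasing. Put $y=\cos(\pi x/5)$. By Poisson summation and Jacobi's product formula [9, §21.3], the sum $\sum_le^{-\tau(x+10l)^2}$ is a positive constant times
$$\Pi(y)=\prod_{j\ge1}\Big(1+\frac y{\alpha_j}\Big),\qquad\alpha_j=\cosh\frac{(2j-1)\pi^2}{100\tau}.$$
This entire function has order zero and simple real zeros. By the theorems of Laguerre and Hadamard [10, Ch. VIII], the zeros of its derivative are real and interlace them, and
$$\Pi'(y)=\Pi'(0)\prod_{j\ge1}\Big(1+\frac y{\beta_j}\Big),\qquad1<\alpha_j<\beta_j<\alpha_{j+1}.$$
Here $\sum_i(\alpha_i-\beta_j)^{-1}=0$. Differentiating in $\tau$ shows that $d\beta_j/d\tau$ is an average of the negative numbers $d\alpha_i/d\tau$, with weights proportional to $(\alpha_i-\beta_j)^{-2}$. So each $\beta_j$ strictly decreases with $\tau$.

Now $S_\tau(x)$ is a positive constant times $\sin(\pi x/5)\,\Pi'(y)$, which is positive. Each factor
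$$\frac{1+y/\beta_j(\tau+s)}{1+y/\beta_j(\tau)}$$
strictly increases in $y$, and hence decreases in $x$. This proves the claim.

By (11), $a(x,\tau)/S_\tau(x)$ strictly increases on $(0,5)$. In particular, $a_1\ge0$ implies $a_3,a_4>0$.

It remains to find $\tau$ with $a_1<0$. By Poisson summation, $S_\tau(1)$ and its $\tau$-derivative tend to zero as $\tau\to0$. So $\tau\mapsto S_\tau(1)$ is bounded and Lipschitz on $(0,\infty)$. Dominated convergence in (11) gives
$$\lim_{\tau\to0}a_1=-c\int_0^\infty S_s(1)\,s^{-p/2}ds<0.\qquad∎$$

## Appendix B: Proof of Lemma 2

Take any $t_1<t_2$ in $T$, with corresponding values $u_1\ne u_2$.

*Exponential moments near zero.* The coefficient of $\mu_{\ell-i}\nu_i$ in (3) is the coefficient of $z^i$ in $(1-uz)^n(1+tz)^{\ell-n}$. Its modulus is at most $\max\{1,u/t\}^n\binom\ell it^i$. Put $d_\ell=(|\mu_\ell|+t_2^\ell|\nu_\ell|)/\ell!$. For $j=1,2$ we get
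$$\left|\frac{\mu_\ell}{\ell!}-\Big(\frac{u_j}{t_j}\Big)^n\Big(\frac{t_j}{t_2}\Big)^\ell\,\frac{t_2^\ell\nu_\ell}{\ell!}\right|\le C_1\sum_{0<i<\ell}d_id_{\ell-i}.$$
View the left sides as a linear system in $\mu_\ell/\ell!$ and $t_2^\ell\nu_\ell/\ell!$. Its matrix converges to an invertible one as $\ell\to\infty$. Hence, for large $\ell$,
$$d_\ell\le C_2\sum_{0<i<\ell}d_id_{\ell-i}.$$
We have $\sum_{0<i<\ell}i^{-2}(\ell-i)^{-2}\le16\ell^{-2}$. Induction then gives $d_\ell\le R^\ell/(16C_2\ell^2)$, once $R$ is large enough to cover the initial terms. Thus $F(s)=\mathbb Ee^{sX}$ and $G(s)=\mathbb Ee^{sZ}$ are finite near zero.

*All exponential moments.* Let $s_X,s_Z\in(0,\infty]$ be the right endpoints of the intervals on which $F$ and $G$ are finite. For $0\le s<\min\{s_X,s_Z/t\}$, condition (2) gives the differential equation of [1, Theorem 1]:
$$\sum_{i=0}^n\binom ni(-u)^iF^{(n-i)}(s)\,G^{(i)}(ts)=0 .$$
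Suppose $s_X<s_Z/t$. Near $s_X$, this is a linear equation for $F$ with analytic coefficients and nonzero leading coefficient $G(ts)$. So $F$ continues analytically across $s_X$, contrary to Landau's theorem. The same argument applied to $G$ excludes $s_Z/t<s_X$.

Therefore $s_Z=t_1s_X=t_2s_X$, and both endpoints are infinite. Repeating the argument for $(-X,-Z)$ shows that $F$ and $G$ are entire.

*The power law.* The functions $m_X=F'/F$ and $m_Z=G'/G$ are strictly increasing on $\mathbb R$ and vanish at zero. Let $\mathbb E_s$ denote expectation under the probability tilted by $e^{s(X+tZ)}$, and let $V=X-uZ$. By (2), $\mathbb E_sV^n=0$.

The function $e^{-v}+v^n/n!$ has a positive infimum $e^{-c}$ on $\mathbb R$. Hence $\mathbb E_se^{\pm\delta V}\ge e^{-c}$ for every $\delta>0$. On the other hand, convexity of $\log F$ and $\log G$ gives
$$\log\mathbb E_se^{-\delta V}\le-\delta\,m_X(s-\delta)+u\delta\,m_Z(ts+u\delta),$$
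$$\log\mathbb E_se^{\delta V}\le\delta\,m_X(s+\delta)-u\delta\,m_Z(ts-u\delta).$$
After shifting $s$, we obtain
$$u\,m_Z\big(ts-(t+u)\delta\big)-\frac c\delta\;\le\;m_X(s)\;\le\;u\,m_Z\big(ts+(t+u)\delta\big)+\frac c\delta. \tag{12}$$

If $m_Z(\infty)$ were finite, letting $s\to\infty$ and then $\delta\to\infty$ would give $m_X(\infty)=u\,m_Z(\infty)$ for both $u_1$ and $u_2$. This is impossible because $m_Z(\infty)>0$. So $m_Z(y)\to\infty$ as $y\to\infty$.

Put $\lambda=t_2/t_1$ and $q=u_1/u_2$. Apply (12) at $t_1$ and $t_2$ with $\delta=1$. For some constant $c'$,
$$m_Z(\lambda y-c')\le q\,m_Z(y)+c',\qquad m_Z(\lambda y+c')\ge q\,m_Z(y)-c' .$$
From a large starting point, the $j$th iterate of either map $y\mapsto\lambda y\mp c'$ is asymptotic to a positive multiple of $\lambda^j$. Successive values of $m_Z$ have ratio at most $q+o(1)$ along the first orbit, and at least $q-o(1)$ along the second. Since $m_Z$ is monotone,
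$$\theta:=\lim_{y\to\infty}\frac{\log m_Z(y)}{\log y}=\frac{\log(u_1/u_2)}{\log(t_2/t_1)} .$$
The limit does not depend on $t_1,t_2$. It is nonnegative, and it is nonzero because $u_1\neq u_2$. This proves (6). For Gaussian $Z$, the function $m_Z$ is linear, so $\theta=1$. ∎

## Appendix C: Proof of Lemma 3

Let $r=\sup\{s>0:\mathbb E|X|^s+\mathbb E|Z|^s<\infty\}$, so that $4\le p\le r<\infty$. The functions
$$M_X(s)=\mathbb E\{|X|^s\mathbf 1_{|X|>1}\},\qquad M_Z(s)=\mathbb E\{|Z|^s\mathbf 1_{|Z|>1}\}$$
are holomorphic for $\operatorname{Re}s<r$. By Landau's theorem, at least one is singular at $r$.

*A functional equation.* Fix $t\in T$. For $\sigma=\operatorname{Re}s>n$, put
$$H_s(x,z)=(x-uz)^n\,|x+tz|^{s-n}\operatorname{sgn}(x+tz).$$
By (2), $\mathbb EH_s(X,Z)=0$ for $n<\sigma<r$. Near the two axes,
$$H_s=|x|^s\Big(1-\frac{uz}x\Big)^n\Big(1+\frac{tz}x\Big)^{s-n}\qquad\text{if }|tz|<|x|,$$
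$$H_s=-u^nt^{s-n}|z|^s\Big(1-\frac x{uz}\Big)^n\Big(1+\frac x{tz}\Big)^{s-n}\qquad\text{if }|x|<|tz|.$$
Let $J_1$ be the first expression expanded to second order in $z/x$, multiplied by $\mathbf 1_{|x|>1}$. Let $J_2$ be the second expanded to second order in $x/z$, multiplied by $\mathbf 1_{|z|>1}$. Both are defined on the whole plane. Apart from the prefactors, their second order coefficients are $Q_s(u,t)$ and $Q_s(1/u,1/t)$, where
$$Q_s(u,t)=\binom n2u^2-n(s-n)ut+\binom{s-n}2t^2 .$$

Suppose $|z|\le|x|$ and $|x|>1$. Then $|H_s-J_1|\le C|x|^{\sigma-3}|z|^3$, by Taylor's theorem when $|z/x|$ is small and by homogeneity otherwise. Also $|J_2|\le Cx^2|z|^{\sigma-2}\le C|x|^3|z|^{\sigma-3}$. The region $|x|\le|z|$, $|z|>1$ is symmetric, and $H_s$ is bounded on the remaining square. So, locally uniformly in $s$,
$$|H_s-J_1-J_2|\le C\big(1+|x|^{\sigma-3}|z|^3+|x|^3|z|^{\sigma-3}\big).$$
By independence, this bound is integrable for $n<\sigma<r+3$. The first order terms of $J_1$ and $J_2$ have mean zero. Hence, for $n<\sigma<r$,
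$$M_X(s)+\nu_2Q_s(u,t)M_X(s-2)-u^nt^{s-n}\Big[M_Z(s)+\mu_2Q_s\big(\tfrac1u,\tfrac1t\big)M_Z(s-2)\Big]=R_t(s), \tag{13}$$
where $R_t$ is holomorphic on the larger strip $n<\sigma<r+3$.

Two values of $t$ give a linear system for $M_X(s)$ and $M_Z(s)$. Its determinant $u_1^nt_1^{s-n}-u_2^nt_2^{s-n}$ is not identically zero. Solving the system continues both functions meromorphically, first to $\sigma<r+2$ and then to $\sigma<r+3$. Identity (13) persists there for every $t\in T$.

*The pole at $r$.* Let $d\ge1$ be the larger of the two pole orders at $r$. Let $\alpha,\beta$ be the coefficients of $(s-r)^{-d}$ in $M_X,M_Z$. From (13),
$$\alpha=u^nt^{r-n}\beta\qquad\text{for all }t\in T.$$
Thus $\alpha$ and $\beta$ are both nonzero, so both variables have an infinite moment. Moreover, (6) holds with $\theta=(r-n)/n>0$.

*The pole at $r+2$.* Suppose the larger pole order at $r+2$ exceeded $d$. By (13), the two coefficients of that order would satisfy $\tilde\alpha=(\alpha/\beta)t^2\tilde\beta$ for two values of $t$. Both would then vanish, a contradiction.

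So let $\alpha',\beta'$ be the coefficients of $(s-r-2)^{-d}$ in $M_X,M_Z$. All these coefficients are real, because both functions are real on the real axis. Now (13) gives
$$\frac{\alpha'}\alpha+\nu_2Q_{r+2}(u,t)=t^2\Big[\frac{\beta'}\beta+\mu_2Q_{r+2}\big(\tfrac1u,\tfrac1t\big)\Big].$$
Substituting (6), we obtain a linear relation among the powers of $t$ with exponents
$$-2\theta,\quad0,\quad1-\theta,\quad1+\theta,\quad2,\quad2+2\theta .$$
The exponent $-2\theta$ is strictly the smallest, and its coefficient is nonzero. Descartes' rule gives $|T|\le5$. When $\theta=1$, only four distinct exponents remain, so $|T|\le3$. ∎

## Appendix D: The Case $p=6$

We show that (7), with $tu=C'w^{-b}$ and $b\neq0$, has at most three positive solutions. With $y=w\mu_2\nu_4/(\mu_4\nu_2)$, it reads
$$\frac{1+2y+\zeta y^2}{\xi+2y+y^2}=C''y^b,\qquad\xi=\frac{\mu_6\mu_2\nu_4}{5\mu_4^2\nu_2^2},\quad\zeta=\frac{\nu_6\nu_2\mu_4}{5\nu_4^2\mu_2^2}.$$
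By the Cauchy–Schwarz inequality, $\xi,\zeta\ge1/5$. Put $g=\sqrt{\xi\zeta}\ge1/5$ and $\kappa=2/b$.

Suppose there are four solutions. Taking logarithms and applying Rolle's theorem gives three distinct positive roots of
$$\xi-E_1y+E_2y^2-E_3y^3+\zeta y^4,$$
where
$$E_1=\kappa(\xi-1)-2(\xi+1),\quad E_2=6-(\kappa-1)(g^2-1),\quad E_3=\kappa(\zeta-1)-2(\zeta+1).$$
The product of the roots is $\xi/\zeta>0$, so the fourth root is also positive. The roots are not all equal, and the arithmetic-geometric mean inequality gives
$$E_1,E_3>0,\qquad E_2>6g,\qquad E_1E_3>16g^2 .$$

If $\kappa>0$, then $E_1,E_3>0$ forces $\kappa>2$ and $\xi,\zeta>(\kappa+2)/(\kappa-2)$. It follows that
$$(\kappa-1)(g^2-1)>\frac{8\kappa(\kappa-1)}{(\kappa-2)^2}>8 .$$
Thus $E_2<0$, a contradiction.

If $\kappa=-\eta<0$, then $E_1,E_3>0$ forces $g<1$. The inequality $E_2>6g$ becomes $(\eta+1)(1+g)<6$, so $\eta<4$. On the other hand,
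$$4g<\tfrac12(E_1+E_3)\le\eta-2-(\eta+2)g .$$
This gives $\eta-2>(\eta+6)/5$, so $\eta>4$, again a contradiction. ∎
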